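# With Enough Local Steps, Convex Federated Averaging Can Emulate Any Contraction on a Bounded Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) is usually viewed as a perturbed gradient descent, and network-aware schemes for fog-cloud systems rely on this view to decide when to stop. We determine how much gradient structure survives the local steps. We assume $\mu$-smooth convex losses, exact gradients, full participation, and $L$ local steps of size $\eta\le 1/\mu$.

For $\eta=1/\mu$ and $L\ge2$, two users in dimension $2q+1$ can make a global round equal to *any* prescribed map on a bounded subset of $\mathbb R^q$ whose Lipschitz constant is at most $\cos^{L+1}\frac{\pi}{L+1}$. This constant tends to one, and no number of users or dimensions improves it. We also find the exact constant, whenever it is positive, for smaller steps and for strongly convex losses.

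Next, we bound the gradients by $\delta$. Emulating all $(1-\varepsilon)$-Lipschitz self-maps of a ball of radius $R$, through a nearly isometric embedding, is then possible if and only if $\varepsilon\gtrsim (\eta\mu L)^{-1}+(R/(\eta L\delta))^2$, up to universal constants.

Finally, if heterogeneity is unrestricted and $L\ge2$, every finite nonnegative sequence is an excess-loss curve of FedAvg. The best competitive ratios for causal stopping are then $2$ (deterministic) and $\mathrm e/(\mathrm e-1)$ (randomized).

## I. Introduction

Federated learning (FL) trains a common model on data that remain at the users. In FedAvg [2], each user takes several gradient steps on its own loss, and a server averages the results. Over a wireless network every round costs time and energy, so the system must decide during training whether another round is worthwhile.

Nguyen *et al.* [1] address this decision with FedFog, a fog-cloud implementation of FedAvg. They minimize a weighted sum of loss and completion time, and they stop after this cost has risen for a few rounds. Their justification [1, Assumption 4 and Proposition 1] takes the loss to be non-increasing and the cost to be convex in the round index. Gradient descent with a small constant step has such diminishing returns. This raises a more basic question: which dynamics can FedAvg have when all losses are smooth and convex?

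### A. Related Works

**Convergence of FedAvg.** Error bounds under heterogeneous data range from [3] to the nearly tight rates of [4]. They bound the error after many rounds and say little about the shape of the trajectory.

**Structure of a global round.** For quadratic losses, a round is a gradient step on a surrogate loss [5], [6]. The bias of the resulting fixed point is studied further in [7]. For general convex losses a round is nonexpansive, which underlies fixed-point analyses such as [8]. The closest work to ours is by Charles and Rush [9]. They identify losses for which a round remains a gradient step, and they show by example that this can fail. These works do not determine how large the class of possible rounds is.

**Loss curves and stopping.** Cost-aware stopping over wireless networks was proposed in [10] and adopted in [1]. Barzilai, Shamir and Zamani [11] proved that gradient descent on a $\mu$-smooth convex function has a convex loss curve for every constant step up to $1.75/\mu$. Our result on loss curves is modeled on the theorem of Greenbaum, Pták and Strakoš for GMRES [12]. Stopping on an arbitrary curve is a form of ski rental [13], and the rule that we use is that of Ma and Tzamos [14].

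**Tools.** We use smooth convex interpolation [15], [16]. Deforming the identity into a nonexpansive map in twice the dimension is the idea of the leapfrog lemma [17]. Turning a vector by many nearby projections is known from the quantum Zeno effect [18]. Our first converse is a scaled-relative-graph argument [19], and its constant $1/8$ for two linear steps goes back to Strang [20].

### B. Research Gap and Main Contributions

A round of FedAvg is nonexpansive and need not be a gradient step. To our knowledge, it was not known whether it retains any further structure. We show that, as the number of local steps grows, essentially none remains.

- We find the exact Lipschitz constant up to which every map on a bounded set is a round of FedAvg, whenever this constant is positive. The construction uses two users and $q+1$ auxiliary coordinates (Theorem 1).
- For convex losses with gradients bounded by $\delta$, we find the scale of this phenomenon up to universal constants. It is the client-drift length $\eta L\delta$ (Theorem 2).
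- With unrestricted heterogeneity, two local steps produce every finite excess-loss curve (Theorem 3). Thus the cost in [1] need not be convex or unimodal, even when the losses are strongly convex and non-increasing.
- We deduce the exact worst-case price of causal stopping in the same setting (Theorem 4).

All results are worst-case statements for exact gradients, full participation and step sizes at most $1/\mu$.

*Paper Organization and Mathematical Notations:* Section II gives the model, Section III treats a single round, and Section IV treats loss curves and stopping. Section V evaluates the threshold, and Section VI concludes. Proofs are in the appendices. For a map $p$ and two points $x,x'$, we write $\Delta p=p(x)-p(x')$. A map is nonexpansive if it is $1$-Lipschitz in the Euclidean norm.

## II. Preliminaries and Definitions

### A. Federated Learning Model

There are $J$ users with losses $F_j:\mathbb R^d\to\mathbb R$, and the global loss is $F=\frac1J\sum_jF_j$. The fog servers of [1] only add up the users' updates, so the global model evolves as in FedAvg:

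$$w^{g+1}=T(w^g),\qquad T=\frac1J\sum_{j=1}^J(\mathrm{Id}-\eta\nabla F_j)^{L}.\tag{1}$$

The power denotes composition, and we call $T$ the *round map*.

**Assumption 1.** Each $F_j$ belongs to the class $\mathcal F_{\lambda,\mu}$ of $\lambda$-strongly convex functions with $\mu$-Lipschitz gradient, where $0\le\lambda<\mu$. The step size satisfies $0<\eta\le1/\mu$.

We put $m=1-\eta\mu$ and $M=1-\eta\lambda$, so that $0\le m<M\le1$. An *instance* is a choice of $d$, $J$ and the losses.

**Definition 1.** Let $X\subset\mathbb R^q$.

- An instance *realizes* $N:X\to\mathbb R^q$ if $T(x,0)=(N(x),0)$ for all $x\in X$.
- An instance *$\varepsilon$-realizes* $N:X\to X$ if $T\circ\iota=\iota\circ N$ for some embedding $\iota(x)=(x,u(x))$ with $\|\Delta u\|^2\le\varepsilon\|\Delta x\|^2$.

In both cases, if $N(X)\subset X$, the first $q$ coordinates of the global model follow the orbit of $N$ exactly. Since $T$ is nonexpansive, an error in the initial model never grows.

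### B. Interpolation by Convex Losses

A *triple* $(w,v,f)$ consists of a point, a gradient and a value. For an ordered pair of triples, define

$$Q=f'-f-\langle v,w'-w\rangle-\frac\lambda2\|w'-w\|^2-\frac{\|v'-v-\lambda(w'-w)\|^2}{2(\mu-\lambda)}.\tag{2}$$

**Lemma 1** ([15], [16]). *A nonempty family of triples, finite or not, is interpolated by a function in $\mathcal F_{\lambda,\mu}$ if and only if $Q\ge0$ for every ordered pair.*

If points and gradients are concatenated and values are added, the quantities $Q$ add. If points and gradients are multiplied by $S$ and values by $S^2$, then $Q$ is multiplied by $S^2$.

Let $\Delta_\ell$ be the difference between two local trajectories of one user after $\ell$ steps. Adding $Q\ge0$ for both orders of a pair gives

$$\langle M\Delta_\ell-\Delta_{\ell+1},\ \Delta_{\ell+1}-m\Delta_\ell\rangle\ge0.\tag{3}$$

## III. Universality of the Round Map

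### A. Proposed Construction

**Mirror users.** Given $F_1$, let $F_2$ be $F_1$ with the signs of some auxiliary coordinates reversed. If these coordinates start at zero, the two local trajectories are mirror images. Averaging resets these coordinates to zero and keeps the others.

**A clock coordinate.** One auxiliary coordinate can count the local steps. A single convex loss then acts as a different convex loss at each step, and averaging resets the count.

**Lemma 2.** *Let $p_0,\dots,p_L:X\to\mathbb R^q\times\mathbb R^n$ be bounded, with $p_0(x)=(x,0)$. Suppose that for all $\ell<L$ and $x,x'\in X$:*

*(a) $\langle p_{\ell+1}(x),p_\ell(x')\rangle=\langle p_{\ell+1}(x'),p_\ell(x)\rangle$;*

*(b) inequality (3) holds with $\Delta_\ell=\Delta p_\ell$.*

*Then two users in dimension $q+n+1$, satisfying Assumption 1, realize the first block of $p_L$.*

**Factorization into gradient steps.** Let $V$ be nonexpansive. We first shrink a copy of $x$ while growing a copy of $V(x)$ in an auxiliary block. This motion consists of convex gradient steps even when $V$ is not a gradient. Linear steps then turn $V(x)$ into the first block.

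For $\psi\in(0,\pi/2)$, define

$$z=m+(M-m)\cos\psi\,\mathrm e^{\mathrm i\psi},\qquad \omega=\arg z,\qquad\theta_\ell=\psi+\ell\omega,\qquad z^\ell=\alpha_\ell+\mathrm i\beta_\ell .\tag{4}$$

Let $S_\ell=mI+(M-m)u_\ell u_\ell^{\top}$, where $u_\ell=(\cos\theta_\ell,\sin\theta_\ell)^\top$.

**Lemma 3.** *Let $1\le k\le L-1$ and $\theta_{k-1}\le\pi/2$. Put $P=S_{L-1}\cdots S_k$, $A=\alpha_kP_{11}$ and $B=\beta_kP_{12}$. Then $A+B=\operatorname{Re}z^L$. For every bounded $X\subset\mathbb R^q$ and every nonexpansive $V:X\to\mathbb R^q$, two users in dimension $2q+1$ realize $x\mapsto Ax+BV(x)$.*

### B. Threshold Analysis

Let $D\subset\mathbb C$ be the closed disk with diameter $[m,M]$, and define

$$\rho_L=\max_{z\in D}\,\bigl(-\operatorname{Re}z^L\bigr).\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold, and let $X\subset\mathbb R^q$ be bounded with at least two points.*

*(i) If $\rho_L>0$, every $\rho_L$-Lipschitz map $N:X\to\mathbb R^q$ is realized by two users in dimension $2q+1$.*

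*(ii) If $r>\rho_L$, no instance realizes $x\mapsto-rx$, whatever the number of users and the dimension.*

*(iii) We have*

$$\rho_L\ge(1-\eta\lambda)^L\Bigl(1-\frac{2\pi^2}{\eta(\mu-\lambda)L}\Bigr).$$

*For $\eta=1/\mu$,*

$$\rho_L=(1-\lambda/\mu)^L\cos^{L+1}\frac{\pi}{L+1}.$$

*(iv) For every $L\ge2$, even if $\rho_L\le0$, there are $A,B>0$, depending only on $\eta,\lambda,\mu,L$, such that $A\,\mathrm{Id}+BV$ is realized for every nonexpansive $V$.*

*Proof:* See Appendix B.

Every round map is $(1-\eta\lambda)^L$-Lipschitz. By (i) and (iii), this standard estimate describes the realizable maps completely, up to a factor in the Lipschitz constant that tends to one as $\eta(\mu-\lambda)L\to\infty$.

In particular, take $\lambda=0$. Every $r$-Lipschitz map on $X$ with $r<1$ is realized once $L>2\pi^2/(\eta\mu(1-r))$, and no map that increases a distance is ever realized.

### C. Bounded Gradients

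The clock in Lemma 2 is driven by disagreement between the users. It is therefore natural to bound the local gradients by $\delta$, as in [1, Assumption 3]. A user then moves at most $\eta L\delta$ in one round.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let Assumption 1 hold with $\lambda=0$, let $X\subset\mathbb R^q$ be the closed ball of radius $R>0$ about the origin, and let $\delta>0$ and $0<\varepsilon\le1$. Put*

$$\Lambda=\frac1{\eta\mu L}+\Bigl(\frac{R}{\eta L\delta}\Bigr)^2 .$$

*(i) If $\varepsilon\ge C\Lambda$, every $(1-\varepsilon)$-Lipschitz map $N:X\to X$ is $\varepsilon$-realized by two users in dimension $3q+4$. Their gradients have norm at most $\delta$ at all local steps started from $\iota(X)$.*

*(ii) Suppose that an instance $\varepsilon$-realizes $x\mapsto-(1-\varepsilon)x$ and satisfies $\frac1J\sum_j\|\nabla F_j\|^2\le\delta^2$ on $\iota(X)$. Then $\varepsilon\ge\Lambda/195$.*

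*Proof:* See Appendix C.

Thus, for large $\eta\mu L$, a small gradient bound does not remove the phenomenon. It confines it to regions that are small compared with the drift length.

## IV. Network-Aware Stopping

### A. Cost Model

Let $E_g=F(w^g)-\min F$. After a shift and a rescaling, the objective of [1] takes the form

$$\mathcal C(g)=E_g+\sum_{i<g}c_i,\qquad 0\le g\le G,\tag{6}$$

where $c_i>0$ is the weighted duration of round $i$. In this section the step size $\eta_g$ may depend on the round.

A *causal rule* decides at $w^g$ whether to run round $g$. It knows $\min F$ and $c_0,\dots,c_g$. It sees all local iterates, values and gradients of earlier rounds, as well as the local values and gradients at $w^g$. On stopping, it returns the best model so far and pays $\min_{i\le g}E_i+\sum_{i<g}c_i$.

The *competitive ratio* of a rule is the smallest factor by which $\min_g\mathcal C(g)$ bounds its expected payment on every input.

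### B. Loss Curves

Take $L=1$, a constant step and a constant round cost. Then $\mathcal C$ is convex by [11], so stopping at its first increase wastes at most one round. A second local step changes this completely.

**Theorem 3.** *Fix $\mu$, $L\ge2$, $G\ge1$, step sizes $\eta_0,\dots,\eta_{G-1}\in(0,1/\mu]$, and $0<a\le b$. There is $\lambda>0$ such that, for all $E_0,\dots,E_G\in[a,b]$, some two-user instance in $\mathcal F_{\lambda,\mu}$ on $\mathbb R^3$ and some $w^0$ satisfy*

$$\min F=0,\qquad F_1(w^g)=F_2(w^g)=E_g\quad(0\le g\le G).$$

*The observations of a causal rule up to $w^g$ depend only on $E_0,\dots,E_g$. With $\lambda=0$, the same holds for $a=0$.*

*Proof:* See Appendix D.

**Remark 1.** In Theorem 3, the modulus $\lambda$ and the heterogeneity depend on the horizon, and the local losses take negative values away from the global trajectory. With many local steps, the same behavior occurs approximately for least-squares losses that share a minimizer.

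**Proposition 1.** *Fix $\eta\in(0,1/\mu]$ and $E_0,\dots,E_G>0$. There are two nonnegative $\mu$-smooth convex quadratics on $\mathbb R^{2G+2}$, both vanishing at the origin, and an initial model, such that $F(w^g)\to E_g$ for every $g\le G$ as $L\to\infty$.*

*Proof:* See Appendix D.

### C. Optimal Stopping Algorithm

Since the curve is arbitrary, a rule with a worst-case guarantee cannot extrapolate from its slope. Algorithm 1 applies the rule of [14], which compares the time spent with the loss that remains.

> **Algorithm 1: Causal stopping for FedAvg**
>
> **Input:** a threshold $U\in[0,1]$. Set $Z_0=0$ and $c_G=\infty$.
>
> For $g=0,1,\dots,G$:
> 1. Set $b_g=\min_{i\le g}E_i$ and $Z_{g+1}=Z_g+c_g/b_g$, with $c_g/0=\infty$.
> 2. If $Z_{g+1}>U$, stop and return the best model so far.
> 3. Otherwise, run round $g$.

**Theorem 4.** *Fix $\mu$, $L\ge2$ and a sequence of step sizes in $(0,1/\mu]$. Consider all horizons, all round costs, and all instances with $\mu$-smooth strongly convex losses of any modulus.*

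*(i) The best competitive ratio of a deterministic causal rule is $2$. Algorithm 1 attains it with $U=1$.*

*(ii) The best ratio of a randomized causal rule is $\mathrm e/(\mathrm e-1)$. Algorithm 1 attains it when $U$ has density $\mathrm e^u/(\mathrm e-1)$ on $[0,1]$.*

*(iii) Consider the rule that stops, after a fixed minimum number of rounds, once $\mathcal C$ has risen by at least a fixed amount in each of a fixed number of consecutive rounds. Its ratio is infinite.*

*The lower bounds hold for two users in $\mathbb R^3$, a constant round cost, and local losses that are non-increasing along the global models.*

*Proof:* See Appendix E.

Part (iii) covers the test in [1, Algorithm 3] with fixed parameters. It is a worst-case statement and does not contradict the experiments reported there.

## V. Numerical Results

We report closed-form evaluations only. Table I lists the threshold for $\lambda=0$ and $\eta=1/\mu$.

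**Table I. Exact universality threshold, rounded**

| $L$ | 1 | 2 | 3 | 5 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| $\rho_L$ | 0 | 0.125 | 0.250 | 0.422 | 0.635 | 0.790 | 0.908 | 0.952 |

The case $L=2$ can be checked by hand. If $N$ is $\frac18$-Lipschitz, then $V=(\mathrm{Id}-16N)/3$ is nonexpansive. The first local step is

$$(x,0)\mapsto\bigl(\tfrac14x,\ \tfrac{\sqrt3}4V(x)\bigr),$$

and the left side of (3) equals $\frac3{16}(\|\Delta x\|^2-\|\Delta V\|^2)\ge0$. The second step projects onto the direction $(-\frac12,\frac{\sqrt3}2)$. The first block becomes $(x-3V(x))/16=N(x)$, and averaging removes the rest.

## VI. Conclusion

With enough local steps and auxiliary coordinates, FedAvg on smooth convex losses can run any contraction on a bounded set. We found the exact Lipschitz threshold whenever it is positive, and the optimal order of the gradient size that emulation requires. With unrestricted heterogeneity, two local steps allow every finite loss curve, so worst-case stopping is exactly as hard as ski rental. Mini-batch noise, steps above $1/\mu$ and particular models such as logistic regression remain open.

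## Appendix A: Proof of Lemmas 1–3

### A. Proof of Lemma 1

Necessity is the standard inequality for smooth convex functions, applied after subtracting $\frac\lambda2\|w\|^2$.

For sufficiency, the same subtraction reduces the claim to $\lambda=0$. Index the triples by $i$ and put

$$H(y)=\sup_i\Bigl\{\langle w_i,y\rangle-f_i+\frac{\|y-v_i\|^2}{2\mu}\Bigr\}.$$

The inequalities $Q\ge0$ say that at $y=v_k$ the supremum is attained by $i=k$. Hence $H(v_k)=\langle w_k,v_k\rangle-f_k$ and $w_k\in\partial H(v_k)$.

The function $H$ is closed, proper and $1/\mu$-strongly convex. Its conjugate is therefore convex and $\mu$-smooth, with gradient $v_k$ and value $f_k$ at $w_k$. ∎

### B. Proof of Lemma 2

For $\ell<L$, set $v_\ell=(p_\ell-p_{\ell+1})/\eta$ and $f_\ell=\frac12\langle v_\ell,p_\ell\rangle$. By (a),

$$f_\ell(x')-f_\ell(x)-\langle v_\ell(x),p_\ell(x')-p_\ell(x)\rangle=\tfrac12\langle\Delta v_\ell,\Delta p_\ell\rangle .$$

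So by (b), two triples $(p_\ell,v_\ell,f_\ell)$ with the same $\ell$ satisfy

$$Q=\frac{\langle M\Delta p_\ell-\Delta p_{\ell+1},\ \Delta p_{\ell+1}-m\Delta p_\ell\rangle}{2\eta^2(\mu-\lambda)}\ge0 .$$

For triples with different indices, $Q$ is bounded below because all the data are bounded.

Let $\nu=(\lambda+\mu)/2$. Gradient descent on $\frac\nu2(s-S)^2$ from $s_0=0$ visits $s_\ell=S(1-(1-\eta\nu)^\ell)$. These points are distinct for $S>0$, since $0<\eta\nu<1$. Their triples satisfy $Q=(\mu-\lambda)(s_k-s_\ell)^2/8$.

Concatenate the $\ell$-th of these triples with every triple of index $\ell$. This leaves $Q$ unchanged for equal indices. For different indices it adds a positive multiple of $S^2$. Hence $Q\ge0$ for all pairs when $S$ is large.

Lemma 1 now gives $F_1\in\mathcal F_{\lambda,\mu}$ whose gradient step sends $(p_\ell(x),s_\ell)$ to $(p_{\ell+1}(x),s_{\ell+1})$. Take $F_2$ to be its mirror image in the last $n+1$ coordinates. ∎

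### C. Proof of Lemma 3

From (4),

$$z^\ell(z-m)=(M-m)|z|^\ell\cos\psi\,\mathrm e^{\mathrm i\theta_\ell},\qquad z^\ell(M-z)=-\mathrm i\,(M-m)|z|^\ell\sin\psi\,\mathrm e^{\mathrm i\theta_\ell}.\tag{A.1}$$

The first identity says that $S_\ell(\alpha_\ell,\beta_\ell)^\top=(\alpha_{\ell+1},\beta_{\ell+1})^\top$. Thus $A+B=\alpha_L=\operatorname{Re}z^L$.

Define

$$p_\ell(x)=(\alpha_\ell x,\ \beta_\ell V(x))\quad(\ell\le k),\qquad p_{\ell+1}=(S_\ell\otimes I_q)\,p_\ell\quad(k\le\ell<L).$$

These maps are bounded, and the first block of $p_L$ is $Ax+BV(x)$. It remains to check the conditions of Lemma 2.

For $\ell\ge k$, condition (a) holds because $S_\ell$ is symmetric. Condition (b) holds because $(MI-S_\ell)(S_\ell-mI)=0$.

For $\ell<k$, the inner product in (a) is

$$\alpha_\ell\alpha_{\ell+1}\langle x,x'\rangle+\beta_\ell\beta_{\ell+1}\langle V(x),V(x')\rangle,$$

which is symmetric. By the real and imaginary parts of (A.1), the left side of (3) equals

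$$(M-m)^2|z|^{2\ell}\cos\psi\sin\psi\cos\theta_\ell\sin\theta_\ell\,\bigl(\|\Delta x\|^2-\|\Delta V\|^2\bigr).$$

This is nonnegative because $0<\theta_\ell\le\pi/2$. ∎

## Appendix B: Proof of Theorem 1

For $|\vartheta|\le\pi/2$, the point $\mathrm e^{u+\mathrm i\vartheta}$ lies in $D$ exactly when

$$\mathrm e^u+mM\mathrm e^{-u}\le(m+M)\cos\vartheta.\tag{B.1}$$

The set of such pairs $(u,\vartheta)$ is convex, and it is preserved when $|\vartheta|$ is decreased.

*Part (i).* Since $\rho_L>0$ and $m\ge0$, we have $L\ge2$. Let $z$ attain (5), and let $\omega=\arg z$. By conjugating, and by decreasing $\omega$ to $\pi/L$ if necessary, we may assume $\pi/2<L\omega\le\pi$.

The gradient of $-\operatorname{Re}z^L$ is $-L\bar z^{L-1}\ne0$. So $z$ lies on the boundary of $D$, and the outward normal there has angle $\pi-(L-1)\omega$. Therefore $z$ has the form (4) with $2\psi=\pi-(L-1)\omega$, and

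$$\theta_\ell=\frac\pi2+\Bigl(\ell-\frac{L-1}2\Bigr)\omega\in(0,\pi)\qquad(0\le\ell<L).$$

Take $k=\lfloor L/2\rfloor$. Then $\theta_{k-1}\le\pi/2$. Also $\alpha_k\ge0$, because $k\omega\le\pi/2$.

For $\ell\ge k$ we have $\theta_\ell\ge\pi/2$. Conjugation by $\operatorname{diag}(1,-1)$ then makes all entries of $S_\ell$ nonnegative. It follows that $P_{11}\ge0$, and so $A\ge0$.

Since $A+B=-\rho_L$, we obtain $|B|=A+\rho_L$. Hence $V=(N-A\,\mathrm{Id})/B$ is nonexpansive, and Lemma 3 realizes $N$.

*Part (ii).* Fix a user and two distinct starting points. We claim that

$$\langle\Delta_L,\Delta_0\rangle\ge-\rho_L\|\Delta_0\|^2.\tag{B.2}$$

If some $\Delta_\ell$ vanishes, then $\Delta_L=0$, and (3) forces $m=0$. In that case $0\in D$, so $\rho_L\ge0$ and (B.2) holds.

Otherwise, let $\mathrm e^{u_\ell}=\|\Delta_{\ell+1}\|/\|\Delta_\ell\|$, and let $\vartheta_\ell$ be the angle between these two vectors. Inequality (3) is exactly (B.1) for $(u_\ell,\vartheta_\ell)$. The angle $\vartheta$ between $\Delta_0$ and $\Delta_L$ is at most $\sum_\ell\vartheta_\ell$. By the two properties of (B.1),

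$$z=\exp\Bigl(\frac1L\sum_\ell u_\ell+\frac{\mathrm i\vartheta}L\Bigr)\in D.$$

Since $\langle\Delta_L,\Delta_0\rangle=\|\Delta_0\|^2\operatorname{Re}z^L$, the claim follows. Averaging (B.2) over the users excludes $x\mapsto-rx$ for $r>\rho_L$.

*Part (iii).* Let $h=1-m/M\ge\eta(\mu-\lambda)$. If $hL<2\pi$, the asserted lower bound is below $-M^L$ and holds trivially.

Otherwise, put $\omega=\pi/L$ and $t=2\omega^2/h\le h/2$. Then

$$(1-t)^2+(1-h)-(2-h)(1-t)\cos\omega\le t^2-ht+\omega^2\le0 .$$

So $M(1-t)\mathrm e^{\mathrm i\omega}\in D$, and $\rho_L\ge M^L(1-Lt)=M^L(1-2\pi^2/(hL))$.

Now let $\eta=1/\mu$, so that $m=0$. For $L\ge2$ we have $\rho_L>0$, and the maximizer from part (i) has $\psi=\omega$. Thus $\omega=\pi/(L+1)$ and $|z|=M\cos\omega$, which gives the formula. For $L=1$, both sides are zero.

*Part (iv).* Take $\psi=\pi/(4L)$ and $k=1$ in Lemma 3. Since $0<\omega\le\psi$, all $\theta_\ell$ with $\ell<L$ lie in $(0,\pi/2)$. Hence $\alpha_1$, $\beta_1$ and all entries of $P$ are positive. ∎

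## Appendix C: Proof of Theorem 2

Multiply the losses by $\eta$. The step size becomes $1$, the smoothness becomes $h=\eta\mu\le1$, and the gradient bound becomes $\eta\delta$. Put $\tau=hL$.

### A. Achievability

All constants in $O(\cdot)$ are universal. Taking $C\ge6$ ensures $L\ge\tau\ge6$.

**Lifting to spheres.** Let $\sigma=\varepsilon/4$, $\gamma=\sqrt{1-3\sigma}$ and $\varrho^2=R^2(1+1/\sigma)$. Define

$$\hat x=\bigl(x,\sqrt{\varrho^2-\|x\|^2}\bigr),\qquad\hat y=\widehat{N(x)}/\gamma .$$

The norms of $\hat x$ and $\hat y$ do not depend on $x$. The last coordinate of $\hat x$ is $\sqrt\sigma$-Lipschitz on $X$. Since $(1+\sigma)(1-4\sigma)^2\le\gamma^2$,

$$\|\Delta\hat y\|^2\le\|\Delta\hat x\|^2\le4(1+\sigma)R^2=4\sigma\varrho^2.\tag{C.1}$$

**Local trajectories.** Fix nondecreasing $C^2$ functions $\theta,\phi:[0,1]\to[0,\pi/2]$ such that $\theta(0)=0$, $\theta=\pi/2$ on $[\frac13,1]$, $\phi=0$ on $[0,\frac23]$, and $\phi(1)=\pi/2$. Put

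$$a(t)=\bigl((1-\sigma t)\cos\theta,\ 0,\ \sqrt\sigma\,(1-t/2)\sin\theta\bigr),\qquad b(t)=\gamma\sin\theta\,(\sin\phi,\ \cos\phi,\ 0).$$

These curves and their first two derivatives are $O(1)$. We have $\langle a(t),b(t')\rangle=0$ whenever $|t-t'|\le\frac13$, and $\|b\|$ is nondecreasing. Moreover,

$$\|a\|^2+\|b\|^2=(1-\sigma t)^2\cos^2\theta+\bigl(\gamma^2+\sigma(1-t/2)^2\bigr)\sin^2\theta .$$

The first coefficient is at least $1-2\sigma$, and the second is at most $1-2\sigma$. Each has derivative at most $-\sigma/2$. Since $\sin^2\theta$ is nondecreasing,

$$\frac{d}{dt}\bigl(\|a\|^2+\|b\|^2\bigr)\le-\frac\sigma2.\tag{C.2}$$

With $a_\ell=a(\ell/L)$ and $b_\ell=b(\ell/L)$, define

$$p_\ell(x)=a_\ell\otimes\hat x+b_\ell\otimes\hat y,\qquad v_\ell=p_\ell-p_{\ell+1},\qquad f_\ell=-\sum_{i<\ell}\|v_i\|^2 .$$

By orthogonality, $f_\ell$ does not depend on $x$. Also $p_0=(\hat x,0,0)$, and the first block of $p_L$ is $\widehat{N(x)}$.

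**Interpolation inequalities.** Consider the ordered pair of triples indexed by $(\ell,x)$ and $(k,x')$, and let $n=|k-\ell|$. Write $Q=Q_1+Q_2-Q_3$, where

$$Q_1=f_k-f_\ell-\langle v_\ell(x),p_k(x)-p_\ell(x)\rangle,\quad Q_2=\langle v_\ell(x),\Delta p_k\rangle,\quad Q_3=\frac{\|v_k(x')-v_\ell(x)\|^2}{2h}.$$

At a fixed $x$, we have $\|v_i\|=O(\varrho/L)$ and $\|v_i-v_\ell\|=O(|i-\ell|\varrho/L^2)$. The quantity $Q_1$ is a sum of $n$ terms $\pm\langle v_\ell-v_i,v_i\rangle$. Hence

$$|Q_1|=O\Bigl(\frac{n^2\varrho^2}{L^3}\Bigr),\qquad Q_3=O\Bigl(\frac{n^2\varrho^2}{L^3}+\frac{\|\Delta\hat x\|^2}{\tau L}\Bigr).$$

Suppose first that $n+1\le L/3$. On a sphere, $\langle\hat x,\Delta\hat x\rangle=\frac12\|\Delta\hat x\|^2$, and likewise for $\hat y$. The mixed terms vanish by orthogonality, so

$$Q_2=\tfrac12\langle a_\ell-a_{\ell+1},a_k\rangle\|\Delta\hat x\|^2+\tfrac12\langle b_\ell-b_{\ell+1},b_k\rangle\|\Delta\hat y\|^2 .$$

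Replacing $k$ by $\ell$ changes each coefficient by $O(n/L^2)$. Also $\langle a_\ell-a_{\ell+1},a_\ell\rangle\ge\frac12(\|a_\ell\|^2-\|a_{\ell+1}\|^2)$, and likewise for $b$. Using (C.1), (C.2) and the monotonicity of $\|b\|$, we get

$$Q_2\ge\Bigl(\frac\sigma{8L}-\frac{Kn}{L^2}\Bigr)\|\Delta\hat x\|^2$$

for a universal $K$.

Since $\sigma\tau\ge C/4$, for large $C$ the last term in the bound on $Q_3$ is at most $\sigma\|\Delta\hat x\|^2/(16L)$. By the arithmetic-geometric mean inequality,

$$\frac{\sigma}{16L}-\frac{Kn}{L^2}\ge-\frac{4K^2n^2}{\sigma L^3}.$$

Together with (C.1), this gives

$$Q\ge-O(n^2\varrho^2/L^3).\tag{C.3}$$

If instead $n+1>L/3$, then $n\ge L/6$ and $|Q_2|+Q_3=O(\varrho^2/L)$. So (C.3) holds in this case too.

**The clock.** Append gradient descent on $(s-S)^2/(4L)$, started at $0$. Its curvature $1/(2L)$ is at most $h/2$, and each of its first $L$ steps has length at least $S/(4L)$. It therefore adds at least $n^2S^2/(128L^3)$ to $Q$. By (C.3), some $S=O(\varrho)$ makes $Q\ge0$ for all pairs.

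Lemma 1 gives $F_1$. Let $F_2$ be its mirror image in all but the first $q+1$ coordinates. This instance $\varepsilon$-realizes $N$ with $\iota(x)=(\hat x,0)$. All prescribed gradients have norm $O(\varrho/L)=O(R/(L\sqrt\varepsilon))$, which is at most $\eta\delta$ when $C$ is large.

### B. Converse

Fix a user with loss $\Phi$. Let $w_\ell,w'_\ell$ be two of its trajectories, continued for all $\ell\ge0$, with gradients $v_\ell,v'_\ell$. Put

$$\Delta_\ell=w_\ell-w'_\ell,\qquad\xi_\ell=v_\ell-v'_\ell,\qquad\kappa_\ell=\langle\xi_\ell,\Delta_\ell\rangle,$$

$$n_\ell=\|v_\ell\|^2+\|v'_\ell\|^2,\qquad\mathcal D=\|\Delta_0\|^2-\|\Delta_L\|^2 .$$

Cocoercivity gives $\|\xi_\ell\|^2\le h\kappa_\ell$. Hence $\|\Delta_\ell\|^2-\|\Delta_{\ell+1}\|^2\ge\kappa_\ell$, so $\sum_{\ell<L}\kappa_\ell\le\mathcal D$. By Cauchy–Schwarz,

$$\|\Delta_0-\Delta_L\|^2\le\tau\mathcal D.\tag{C.4}$$

Cocoercivity at consecutive iterates gives $\langle v_i,v_{i+1}\rangle\ge\|v_{i+1}\|^2$. Thus $n_i$ is non-increasing. By convexity, also $\Phi(w_{i+1})\le\Phi(w_i)-\|v_{i+1}\|^2$.

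Fix $1\le k\le L$. Add the inequality $\Phi(w'_{\ell+k})\ge\Phi(w_\ell)+\langle v_\ell,w'_{\ell+k}-w_\ell\rangle$ to its counterpart with the trajectories exchanged. With the descent estimate, this gives

$$k\,n_{\ell+k}\le\kappa_\ell+\sum_{i=\ell}^{\ell+k-1}\bigl(\langle v_\ell,v'_i\rangle+\langle v'_\ell,v_i\rangle\bigr).$$

Each summand satisfies

$$\langle v_\ell,v'_i\rangle+\langle v'_\ell,v_i\rangle=\frac{n_\ell+n_i}2-\frac{\|v_\ell-v'_i\|^2+\|v_i-v'_\ell\|^2}2\le n_\ell-\frac{\|\xi_\ell+\xi_i\|^2}4 .$$

Sum over $\ell<L$ and use $\sum_{\ell<L}(n_\ell-n_{\ell+k})\le kn_0$. This yields

$$\sum_{\ell<L}\ \sum_{i=\ell}^{\ell+k-1}\|\xi_\ell+\xi_i\|^2\le4(\mathcal D+k^2n_0).$$

Split $\{0,\dots,L-1\}$ into at most $2L/k$ intervals of length at most $k$. For each interval $I$, the pairs $\ell\le i$ in $I$ contribute at least

$$\tfrac12\sum_{\ell,i\in I}\|\xi_\ell+\xi_i\|^2\ge2\Bigl\|\sum_{\ell\in I}\xi_\ell\Bigr\|^2.$$

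Cauchy–Schwarz over the intervals gives

$$\|\Delta_0-\Delta_L\|^2\le\frac{4L}k(\mathcal D+k^2n_0).\tag{C.5}$$

Now start every user from $\iota(x)$ and $\iota(-x)$, where $\|x\|=R$, and average over the users. Jensen's inequality and the hypotheses give three bounds:

- The mean of $\|\Delta_0-\Delta_L\|^2$ is at least $4R^2$.
- The mean of $\mathcal D$ is at most $4R^2(1+\varepsilon-(1-\varepsilon)^2)\le12\varepsilon R^2$.
- The mean of $n_0$ is at most $2\eta^2\delta^2$.

Thus (C.4) gives $1/\tau\le3\varepsilon$.

Let $Y=(R/(\eta L\delta))^2$. The round moves $\iota(x)$ by at least $R$ and at most $\eta L\delta$, so $Y\le1$. Inequality (C.5) becomes

$$1\le\frac{12\varepsilon L}k+\frac{2k}{LY}.$$

If $LY\ge4$, take $k=\lfloor LY/4\rfloor\ge LY/8$ to obtain $Y\le192\varepsilon$. Otherwise $Y<4/L\le4/\tau\le12\varepsilon$. In both cases $\Lambda\le195\varepsilon$. ∎

## Appendix D: Proof of Theorem 3 and Proposition 1

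### A. Proof of Theorem 3

**A planar clock.** Let $K$ be the closed disk of radius $r_0=\frac12\min_g\eta_g$ about the origin of the $(t,s)$-plane. For $0\le\lambda\le\mu/4$, define

$$\Psi(t,s)=\frac\mu4\operatorname{dist}\bigl((t,s),K\bigr)^2-s+\frac\lambda2(t^2+s^2)\ \in\mathcal F_{\lambda,\mu}.$$

A gradient step has the form $(t,s)\mapsto\chi\cdot(t,s)+(0,\eta_g)$. Here $\chi\in[\frac14,1]$, and $\chi<1$ outside $K$.

Run FedAvg on $\Psi(t,s)$ and $\Psi(t,-s)$ from $(r_0,0)$. The global models are $(t_g,0)$ with $0<t_g\le r_0$. Call these points and the origin *start points*. They all lie in $K$.

Call the local iterates of the first user with $1\le\ell\le L-1$ *inner points*. They have $s\ge\eta_g>r_0$, so they lie outside $K$. The coordinate $t$ never increases, and it strictly decreases after each inner point. Hence the inner points are distinct.

Take two distinct points from these lists, at least one of them inner. Let $\mathcal B$ be the Bregman divergence of $\frac\mu4\operatorname{dist}(\cdot,K)^2$ between them. This function is convex and has a positive definite Hessian outside $K$, so $\mathcal B>0$. It is also $\mu/2$-smooth. The triples of $\Psi$ therefore satisfy

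$$Q\ge\mathcal B-\frac{\mu\mathcal B}{2(\mu-\lambda)}\ge\frac{\mathcal B}3>0 .$$

There are finitely many such pairs, and they depend continuously on $\lambda$. So $Q\ge Q_0>0$ for all of them, uniformly in $\lambda\in[0,\mu/4]$.

**A coordinate that carries the loss.** Let $y_0,\dots,y_G\in[0,2\sqrt{b/\mu}]$, and put $y'_g=(1-\eta_g\mu/2)y_g$. Attach a scalar triple to each point:

- At the $g$-th global model, attach $(y_g,\ \mu y_g/2,\ \mu y_g^2/4)$.
- At the origin, attach $(0,0,0)$.
- At the first inner point of round $g$, attach $(y'_g,\ (y'_g-y_{g+1})/\eta_g,\ 0)$.
- At the other inner points of round $g$, attach $(y_{g+1},0,0)$.

These gradients move $y_g$ to $y_{g+1}$ during round $g$. The scalar triples at start points come from $\mu y^2/4\in\mathcal F_{\lambda,\mu}$, so $Q\ge0$ among them. All scalar pairs have $Q\ge-Q_*$, for some $Q_*$ independent of $\lambda$ and of the $y_g$.

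Scale the planar triples by $S$, where $S^2Q_0\ge Q_*$, and concatenate them with the scalar triples. Every pair now has $Q\ge0$. Lemma 1 gives $F_1$, and we set $F_2(y,t,s)=F_1(y,t,-s)$.

At the origin both values are zero, and the gradients are $(0,0,\mp S)$. Hence $\min F=0$. Moreover,

$$F_1(w^g)=F_2(w^g)=\frac\mu4y_g^2+\frac\lambda2S^2t_g^2 .$$

Choose $\lambda\in(0,\mu/4]$ with $\lambda S^2r_0^2\le2a$, or $\lambda=0$ if $a=0$. Then choose $y_g$ so that this value equals $E_g$.

The numbers $S$ and $\lambda$ do not depend on the target sequence, and $y_g$ depends only on $E_g$. This proves the claim about the observations. ∎

### B. Proof of Proposition 1

Take distinct angles $\phi_0,\dots,\phi_G\in(0,\pi/2)$. Let $\mathsf C=\operatorname{diag}(\cos\phi_i)$ and $\mathsf S=\operatorname{diag}(\sin\phi_i)$. For $0\prec H\preceq\mu I$, define

$$F_\pm(x,y)=\tfrac12(\mathsf Sx\mp\mathsf Cy)^\top H(\mathsf Sx\mp\mathsf Cy).$$

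As $L\to\infty$, the local maps converge to the orthogonal projections onto the subspaces $\{(\mathsf Cu,\pm\mathsf Su)\}$. Their average sends $(x,0)$ to $(\mathsf C^2x,0)$.

The vectors $\zeta_g=\mathsf S\mathsf C^{2g}\mathbf 1$, $0\le g\le G$, form a basis by the Vandermonde determinant. Choose $H_0\succ0$ to be diagonal in this basis, with $\zeta_g^\top H_0\zeta_g=2E_g$. Finally, take $H=H_0/s^2$ and $w^0=(s\mathbf1,0)$, with $s$ large enough that $H\preceq\mu I$. ∎

## Appendix E: Proof of Theorem 4

**Upper bounds.** We include the short analysis of the rule of [14] for completeness. Put

$$z_g=\min(Z_g,1),\qquad W_g=b_g(z_{g+1}-z_g),\qquad W=\sum_gW_g.$$

Fix $g^*\le G$. For $g<g^*$ we have $W_g\le c_g$, and for $g\ge g^*$ we have $b_g\le E_{g^*}$. Hence $W\le\mathcal C(g^*)$.

Let $U=1$. Each executed round costs $c_g=W_g$, so the time cost is at most $W$. The increments of $z_g$ up to the stopping round sum to one, and $b_g$ is non-increasing. So the final loss is also at most $W$, which gives ratio $2$.

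Now let $U$ be random. The rule runs round $g$ with probability $(\mathrm e-\mathrm e^{z_{g+1}})/(\mathrm e-1)$, and $c_g=W_g$ whenever this probability is positive. It stops at $g$ with probability $(\mathrm e^{z_{g+1}}-\mathrm e^{z_g})/(\mathrm e-1)$. Since

$$b_g(\mathrm e^{z_{g+1}}-\mathrm e^{z_g})\le W_g\,\mathrm e^{z_{g+1}},$$

the expected payment is at most $\mathrm eW/(\mathrm e-1)$.

**Lower bounds.** Let $G\ge3$ and $c_g=c=1/G$. For $n\ge1$, consider the curve with $E_g=1$ for $g<n$ and $E_g=c$ for $g\ge n$. If $n>G$, this curve is flat.

Theorem 3 realizes all these curves with a common $\lambda>0$. Before round $n$, their observations coincide with those of the flat curve.

Suppose that a deterministic rule stops at $g$ on the flat curve. If $g=G$, its ratio on that curve is $2$. Otherwise, its ratio on the curve with $n=g+1$ is at least

$$\frac{1+cg}{cg+2c}\ge\frac2{1+2c}.$$

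Letting $G\to\infty$ proves (i).

For (ii), draw $n$ with $\Pr(n>g)=(1-c)^g$. A deterministic rule that stops at $g$ on the flat curve pays on average at least

$$c\sum_{i<g}(1-c)^i+(1-c)^g=1 .$$

The same bound therefore holds for randomized rules. The expected optimum is at most

$$c+\mathbb E\min(cn,1)=c+1-(1-c)^G,$$

which tends to $1-1/\mathrm e$ as $G\to\infty$.

For (iii), take a constant round cost $c$ at least as large as the required rise. On a flat curve of any height $b\ge c$, the rule stops by some round $g_0$ that does not depend on $b$. By Theorem 3, the curve can drop to $c$ at round $g_0+1$. The rule then pays at least $b$, while the optimum is at most $c(g_0+2)$. Let $b\to\infty$. ∎
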